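# The Sparse Ridgeless Estimand Beyond Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaini and Trojani show that, with a fixed number $p$ of regressors, the minimum-norm (Ridgeless) population coefficient is $\sqrt n$-estimable under singular designs, and under designs that approach singularity fast enough. We determine how much of this survives when $p>n$. We consider Gaussian regressions with bounded coefficient norm and noise, whose Ridgeless estimand has at most $s\ge2$ nonzero entries. The unknown population design lies within $1/\tau$ of a matrix whose nonzero eigenvalues are bounded away from zero and infinity. Let $\rho^2=s\log(ep/s)/n$ be small. If $p\ge n^{1+a}$ for a fixed $a>0$, the minimax squared error is of order
$$\min\{\rho+\tau^{-2/3},\ \rho\sqrt{p/n}+\tau^{-1}\}.$$
For exactly singular designs this is $\rho$, the square root of the usual sparse rate, and the signal threshold for support recovery is $(\log p/n)^{1/4}$. For such designs the usual rate is attainable when the rank is at most $n$, but is missed by a power of $\rho$ once $p\ge(1+a)n$ and the rank is unrestricted. For $p\ge n^{1+a}$, one convex proximal step attains $\rho^{2/3}+\tau^{-2/3}$. When $p\ge n^{2+a}$ and $s\gg\sqrt n$, a testing lower bound against low-degree polynomials matches the first term.

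**Keywords:** Ridgeless estimand; irregular designs; minimax lower bound; oracle property; proximal operator.

**JEL classification:** C13, C18, C55.

## 1. Introduction

When regressors are collinear in the population, the regression coefficient is identified only up to the kernel of the design matrix. Quaini and Trojani (2022), henceforth QT, propose to estimate the solution of least Euclidean norm, which they call the Ridgeless estimand. They recover the rank of the design by thresholding its sample spectrum, invert the thresholded matrix, and apply a proximal step. With $p$ fixed, their benchmark estimator is $\sqrt n$-consistent under singular designs. It remains so under nearly-singular designs $Q_0+\Delta/\tau_n$ when $\sqrt n/\tau_n$ has a finite limit. Under further conditions, they obtain the oracle property.

One might expect sparsity to carry this theory to $p>n$ at a logarithmic cost, as it does for regular designs. This paper shows that it does not, and finds the rate that takes its place. We work with Gaussian designs whose limit has a fixed gap between its zero and nonzero eigenvalues, bounded coefficients and noise, and an $s$-sparse target. Write
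$$\rho:=\sqrt{s\log(ep/s)/n},$$
which is assumed small throughout. Under well-conditioned regular designs, the minimax squared error is of order $\rho^2$ (Raskutti, Wainwright and Yu, 2011; Verzelen, 2012).

The first contribution is the minimax squared error for $p\ge n^{1+a}$ and $s\ge2$. If the design is within $1/\tau$ of its limit, this error is, up to constants,
$$\min\{\rho+\tau^{-2/3},\ \rho\sqrt{p/n}+\tau^{-1}\}.\tag{1}$$
Thus the target can be estimated consistently without any restricted eigenvalue condition. But for bounded $s$, and apart from logarithms, the error $n^{-1/2}$ becomes $n^{-1/4}$. For $p\ge n^2$, the drift of order $1/\tau$ in QT becomes an unavoidable error of order $\tau^{-1/3}$.

The second contribution locates the breakdown under exact singularity. The rate $\rho^2$ is attainable for every $p$ if the rank is at most $n$. Without this restriction, it is missed by a power of $\rho$ as soon as $p\ge(1+a)n$. For $p\ge n^{1+a}$, the signal threshold for support recovery is $(\log p/n)^{1/4}$. In that regime, uniform $\sqrt n$-consistency fails even for two large coefficients at known positions.

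The third contribution concerns convex procedures, since the estimators attaining (1) search over supports. For $p\ge n^{1+a}$, an $\ell_1$ proximal step applied to a Ridge benchmark has squared error at most a constant times $\rho^{2/3}+\tau^{-2/3}$. For $p\ge n^{2+a}$, we construct singular models whose targets are at squared distance of order $\rho^{2/3}$ from a null target, and which polynomials of degree up to a constant times $n\rho^4$ cannot detect.

The closest estimand in the high-dimensional literature is that of Shao and Deng (2012), who estimate a sparse projection of the coefficient onto the row space of a fixed design. That subspace is observed. The population range used by QT is not, and this causes the slower rates.

The closest lower bounds concern functionals of *dense* coefficients under an unknown *nonsingular* covariance. Verzelen and Gassiat (2018) use moment matching to show that the explained variance cannot be estimated when $p\ge n^{1+a}$. Kong and Valiant (2018) relate its estimation to polynomial approximation. Lu (2026) finds the exact exponent, slower than $\sqrt n$, for a linear functional when $p/n$ stays in a compact subset of $(1,\infty)$. We borrow the idea of hiding a parameter behind a function that is small on the sample spectrum. Those results do not imply ours, because sparse coefficients are estimable at rate $\rho^2$ under well-conditioned nonsingular designs. Here the hidden object is an exact linear relation among the regressors.

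Section 2 defines the model and the estimators. Section 3 gives the minimax and oracle results, and Section 4 treats convex proximal estimation. All proofs are in the Supplementary Material.

## 2. Ridgeless estimation framework

### 2.1 Irregular designs in arbitrary dimension

We observe $n$ independent copies of $(x,y)$, stacked as $(X,Y)$, where
$$y=x'\beta_0+\varepsilon,\qquad x\sim N(0,Q),\qquad \varepsilon\sim N(0,\sigma^2)\ \text{independent of }x.$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Fix $\kappa>1$.

**Definition 1 (Model class).** For $\tau\in[1,\infty]$, the class $\mathcal M(s,\tau)$ consists of the tuples $(Q_0,Q,\beta_0,\sigma)$ such that:

1. $Q_0\succeq0$, and its nonzero eigenvalues lie in $[1/\kappa,\kappa]$;
2. $Q\succeq0$ and $\|Q-Q_0\|\le1/\tau$;
3. $\|\beta_0\|\le2$ and $\sigma\le1$;
4. the *Ridgeless estimand* $\beta:=Q_0^+Q_0\beta_0$ has at most $s$ nonzero coordinates.

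In the notation of QT (Section 4), $Q$ is $Q_{0n}$ and $\beta$ is $\beta_0^{\rm rls}$. The value $\tau=\infty$ covers singular designs. Finite $\tau$ covers their parameterization $Q_0+\Delta/\tau$ with $\|\Delta\|\le1$.

**Definition 2 (Minimax squared error).**
$$\mathcal R(\tau):=\inf\Big\{r>0:\ \text{some estimator satisfies }\sup_{\mathcal M(s,\tau)}\Pr(\|\hat\beta-\beta\|^2>r)\le\tfrac14\Big\}.$$

Estimators may depend on $s$, $\tau$ and $\kappa$. We also fix $a\in(0,1]$. The positive constants $c,C,\rho_0$ depend only on $(\kappa,a)$, and $c,C$ may change between occurrences. The following assumption is in force throughout.

**Assumption 1.** $2\le s\le p$ and $\rho\le\rho_0$, for a sufficiently small $\rho_0$.

### 2.2 Two estimators

Given a benchmark $\theta^\circ$ and $\mu>0$, the first estimator is best subset regression with a Ridge term:
$$\hat\beta^{(1)}\in\arg\min_{\|\theta\|_0\le s}\ \frac1n\|Y-X\theta\|^2+\mu\|\theta-\theta^\circ\|^2.\tag{2}$$
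For $\theta^\circ=0$, see Mazumder, Radchenko and Dedieu (2023).

The second uses all $p$ normal equations, including those of regressors outside the support. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be disjoint subsamples of size $N=\lfloor n/2\rfloor$, and set
$$\hat\beta^{(2)}\in\arg\min_{\|\theta\|_0\le s,\ \|\theta\|\le2}\ \frac1{N^2}(Y_1-X_1\theta)'X_1X_2'(Y_2-X_2\theta)+\mu\|\theta\|^2.\tag{3}$$
Splitting removes the bias caused by many moments, as in Angrist and Krueger (1995).

## 3. Minimax properties under irregular designs

### 3.1 Singular and nearly-singular designs

**Theorem 1 (Minimax rate).** *If $p\ge n^{1+a}$, then for every $\tau\in[1,\infty]$,*
$$c\ \le\ \frac{\mathcal R(\tau)}{\min\{\rho+\tau^{-2/3},\ \rho\sqrt{p/n}+\tau^{-1}\}}\ \le\ C.$$
*Estimator (2) with $\theta^\circ=0$ attains the first expression in the minimum, and estimator (3) attains the second. In each case $\mu$ is set equal to that expression.*

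For $\tau=\infty$, the upper bound is a sparse version of the square-root rate of Tikhonov regularization under a source condition (Engl, Hanke and Neubauer, 1996). It uses only that $\beta\in\operatorname{Range}(Q_0)$ and that $\beta'Q_0^+\beta$ is bounded. The lower bound shows that the spectral gap gives nothing more, however close $\kappa$ is to one.

An informal calculation explains the exponent. Suppose the regressors obey one exact relation, $x_1=\sqrt\mu\,(t\,x_0+w'z)$, where $z$ collects the inactive regressors and $w$ is dense. If the Ridgeless coefficient of $x_0$ is one, that of $x_1$ must be $\sqrt\mu\,t$. The response determines it only to within $(n\mu)^{-1/2}$. If $t$ cannot be learned from the design, the error is of order $\min\{\sqrt\mu,(n\mu)^{-1/2}\}$, which is $n^{-1/4}$ at $\mu=n^{-1/2}$. The main work is to hide $t$.

**Example 1 (Near singularity at the $\sqrt n$ scale).** Let $\tau=\sqrt n$, as in the simulations of QT, and keep $s$ fixed. Their squared error is of order $n^{-1}$ for fixed $p$. For $p=n^{1+a}$, Theorem 1 gives, up to logarithms, $n^{-(1-a)/2}$ if $a\le1/3$ and $n^{-1/3}$ if $a\ge1/3$. In the first range, the error depends polynomially on the number of inactive regressors.

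### 3.2 The transition at rank $n$

**Theorem 2 (Loss of the usual rate).** *Let $\tau=\infty$ and $\ell:=\log(1/\rho)$.*

*(i) For every $p$, some estimator has $\|\hat\beta-\beta\|^2\le C\rho^2$ with probability at least $3/4$ in every model of $\mathcal M(s,\infty)$ with $\operatorname{Rank}(Q_0)\le n$.*

*(ii) If $p\ge(1+a)n$, then*
$$c\,\rho^{1+\omega}\le\mathcal R(\infty)\le C\rho^{1+\tilde\omega},\qquad\omega=\frac1{1+c\log(p/n)},\quad\tilde\omega=\frac c{\log(\ell p/n)}.$$

In part (i), the rows of $X$ span the population range. The same proof gives $\rho^2$ at any rank if the range is known. In part (ii), $\omega<1$, so a fixed percentage more regressors than observations already costs a power of $\rho$. The exponents $\omega$ and $\tilde\omega$ agree up to a constant factor when $p/n\ge\ell$. We do not determine the exact exponent in this intermediate regime.

### 3.3 Oracle property

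Let $\mathcal A$ be the support of $\beta$, and let $\beta_{\min}:=\min_{j\in\mathcal A}|\beta_j|$.

**Theorem 3 (Selection, and estimation on a known support).** *Let $p\ge n^{1+a}$.*

*(i) Some procedure returns $\mathcal A$ with probability at least $1-1/p$ in every model of $\mathcal M(s,\infty)$ with $\beta_{\min}\ge C(\log p/n)^{1/4}$.*

*(ii) Every procedure fails to return $\mathcal A$ with probability at least $1/2$ in some model of $\mathcal M(2,\infty)$ with $\beta_{\min}\ge c(\log p/n)^{1/4}$.*

*(iii) Every estimator has $\|\hat\beta-\beta\|\ge cn^{-1/4}$ with probability at least $1/3$ in some model of $\mathcal M(2,\infty)$ with $\mathcal A=\{1,2\}$, $\beta_{\min}\ge1/2$, $\operatorname{Rank}(Q_0)=p-1$, and all regressor variances at least $1/4$.*

Part (iii) shows that the slow rate does not require small coefficients, an unknown support or badly scaled regressors. One exact collinearity suffices. These are minimax statements with $p>n$, so they do not conflict with the fixed-$p$ limits of QT.

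## 4. Convex proximal estimation

Let $\Phi:=X'X/n+\mu I$. In the notation of QT, consider
$$\hat\beta^{\rm prox}:=\operatorname{prox}^{\Phi}_{\lambda\|\cdot\|_1}(\Phi^{-1}X'Y/n)=\arg\min_\theta\ \frac1{2n}\|Y-X\theta\|^2+\frac\mu2\|\theta\|^2+\lambda\|\theta\|_1.$$
This is the naive Elastic Net of Zou and Hastie (2005). De Mol, De Vito and Rosasco (2009) study it under source conditions.

**Theorem 4 (One proximal step).** *Let $p\ge n^{1+a}$, $\mu=\rho^{2/3}+\tau^{-2/3}$, and $\lambda=C_0\sqrt{\log p/n}$ for a suitable $C_0(\kappa)$. In every model of $\mathcal M(s,\tau)$, with probability at least $1-1/p$,*
$$\|\hat\beta^{\rm prox}-\beta\|^2\le C(\rho^{2/3}+\tau^{-2/3}).$$

This is minimax when $p\ge n^2$ and $\tau\le1/\rho$. For singular designs it leaves a gap between $\rho^{2/3}$ and $\rho$, which the next result addresses.

**Theorem 5 (Low-degree lower bound).** *Let $p\ge n^{2+a}$. Let $\mathbb P_0$ be the law of the sample when $Q=Q_0=I$, $\sigma=1$, and $\beta_0$ is the first coordinate vector $\mathbf e$. There is a mixture $\mathbb P_1$ of sample laws from $\mathcal M(s,\infty)$, each with $\|\beta-\mathbf e\|^2\ge c\rho^{2/3}$, such that*
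$$(\mathbb E_1F-\mathbb E_0F)^2\le Cn^{-a/2}\operatorname{Var}_0(F)$$
*for every polynomial $F(X,Y)$ of degree at most $cn\rho^4$.*

Estimator (2) distinguishes these two laws, as would any estimator with squared error $o(\rho^{2/3})$. If $s\ge n^{1/2+\epsilon}$, the theorem covers degrees up to $cn^{2\epsilon}$. Such bounds are commonly read as evidence of computational hardness (Kunisky, Wein and Bandeira, 2019), but they do not prove it. The construction builds on the sparse direction of small variance used by Kelner, Koehler, Meka and Rohatgi (2024) and by Buhai, Ding and Tiegel (2024) to study the sample complexity of prediction.

# Supplementary Material

Section A lists notation and standard tools. Section B states three supporting results. Section C proves the theorems, and Section D proves the supporting results.

## A. Notation

Write $H:=s\log(ep/s)=n\rho^2$, so that $H\ge\max\{s,\log(ep)\}$. By Assumption 1, $n\ge\rho_0^{-2}$ is large. Let $\|v\|_Q^2:=v'Qv$, and let $\mathcal V$ be the set of $2s$-sparse vectors. For a linear form $r$ in $(x,\varepsilon)$ and a subsample $I$, put
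$$\Psi(r):=\mathbb E[xr],\qquad\hat\Psi_I(r):=|I|^{-1}\sum_{i\in I}x_ir_i.$$
We omit $I$ for the full sample. Set $\bar r:=y-x'\beta$.

We use the following facts.

- **(T1) Bernstein's inequality and nets** (Vershynin, 2018). For centered jointly Gaussian $r,\tilde r$ and $t\le1$, a mean of $N$ independent copies of $r\tilde r$ deviates from its expectation by more than $t\,\mathrm{sd}(r)\,\mathrm{sd}(\tilde r)$ with probability at most $2e^{-cNt^2}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a linear or bilinear form is at most twice its largest absolute value over such nets.
- **(T2) Gaussian matrices** (Davidson and Szarek, 2001, Thm. II.13). For a standard Gaussian $k\times l$ matrix with $k\le l$, each of the events $s_{\max}>\sqrt l+\sqrt k+t$ and $s_{\min}<\sqrt l-\sqrt k-t$ has probability at most $e^{-t^2/2}$.
- **(T3) Anderson's inequality** (Anderson, 1955). Decreasing the covariance of a centered Gaussian vector cannot decrease the probability of a symmetric convex set.
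- **(T4) Fano's inequality** (see Tsybakov, 2009). If $M$ laws have Kullback–Leibler divergence at most $B$ from one reference law, every test among them has average error at least $1-(B+\log2)/\log M$.
- **(T5)** (Raskutti, Wainwright and Yu, 2010, Thm. 1.) With probability at least $1-Ce^{-cn}$, for all $v$,
$$\|Xv\|/\sqrt n\ge\tfrac14\|v\|_Q-9\max_jQ_{jj}^{1/2}\sqrt{\log p/n}\,\|v\|_1.$$

## B. Supporting results

**Lemma B.1 (Population geometry).** *In $\mathcal M(s,\tau)$, $\operatorname{Var}(\bar r)\le5$ and $\|\Psi(\bar r)\|\le2/\tau$. For every $v$,*
$$|\beta'v|\le C(\|v\|_Q+\tau^{-1/2}\|v\|),\qquad\|v\|_Q\le C(\|Qv\|+\tau^{-1/2}\|v\|).$$

**Lemma B.2 (Concentration).** *Let $I,J$ be disjoint subsamples of size $N\ge CH$. (Only part (d) involves $J$.) Each statement holds with probability at least $1-e^{-3H}$.*

*(a) $\|X_Iv\|^2/N\ge\|v\|_Q^2/2$ for all $v\in\mathcal V$.*

*(b) For a fixed form $r$, a fixed matrix $A$, and all $v\in\mathcal V$,*
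$$|(\hat\Psi_I(r)-\Psi(r))'Av|\le C\sqrt{H/N}\,\mathrm{sd}(r)\|Av\|_Q.$$

*(c) If $p\ge N$ and $r$ is fixed, $\|\hat\Psi_I(r)\|\le C\sqrt{p/N}\,\mathrm{sd}(r)$.*

*(d) If $p\ge N$, then for all $r,\tilde r\in\{\alpha\bar r+x'v:\alpha\in\mathbb R,\ v\in\mathcal V\}$,*
$$|\hat\Psi_I(r)'\hat\Psi_J(\tilde r)-\Psi(r)'\Psi(\tilde r)|\le C\frac{\sqrt{Hp}}N\,\mathrm{sd}(r)\,\mathrm{sd}(\tilde r).$$

The next proposition underlies all the statistical lower bounds. Partition $x=(x_0,x_+,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^d$, and let $Z$ be the last $d$ columns of $X$.

**Proposition B.3 (Hidden collinearity).** *Let $p\ge(1+a)n$, $\varrho\in[n^{-1/2},\rho_0]$, and $2\le m+1\le3\varrho\sqrt{np}$. For suitable constants $c_1\le1/100$ and $c_2$, put*
$$\omega=\frac1{1+c_2\log(p/n)},\qquad\delta=c_1\varrho^\omega.$$
*Let $\mu$ take any one of the following values, with $\tau<\infty$ in the last two:*
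$$\text{(I) }\varrho^{1-\omega},\qquad\text{(II) }\min\{\tau^{-2/3},\varrho\sqrt{p/n}\},\qquad\text{(III) }(16\kappa^2\tau)^{-1}.$$
*There are a random matrix $W$ and laws $P_{t,W}$ of $(x,y)$, indexed by $t\in\mathbb R^m$ with $\|t\|=\delta$, with the following properties.*

*(a) For $W$ in a set of probability at least $0.99$, every $P_{t,W}$ comes from a model in $\mathcal M(\|t\|_0+1,\tau)$ whose target is within $\sqrt\mu\,\delta/4$ of $\beta_t:=(1,\sqrt\mu\,t,0)$. In case (I) the target equals $\beta_t$, and $Q=Q_0$ has rank $p-m$. In that case $\operatorname{Var}(x_0)\ge1$, $\operatorname{Var}(x_{+j})\le\mu$ and $\operatorname{Var}(z_j)\ge1/2$.*

*(b) Draw $W$ once, and then draw the sample from $P_{t,W}$. The law of $Z$ does not depend on $t$. For $Z$ in a set of probability at least $0.99$, the conditional laws of the sample given $Z$ have Kullback–Leibler divergence at most $n\varrho^2/100$ from a law that does not depend on $t$.*

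## C. Proofs

In each upper bound, $v$ denotes the estimator minus $\beta$.

### C.1 Proofs of the results in Section 3

**Proof of Theorem 1.** *Upper bound for (2).* Comparing the criterion at $\hat\beta^{(1)}$ and at $\beta$ gives
$$\|Xv\|^2/n+\mu\|v\|^2\le2\hat\Psi(\bar r)'v+2\mu(\theta^\circ-\beta)'v.$$
By Lemma B.1 and Lemma B.2(a,b),
$$\tfrac12\|v\|_Q^2+\mu\|v\|^2\le C\rho\|v\|_Q+4\|v\|/\tau+2\mu|(\theta^\circ-\beta)'v|.\tag{4}$$
For $\theta^\circ=0$, the right side is at most $C(\rho+\mu)\|v\|_Q+C(\tau^{-1}+\mu\tau^{-1/2})\|v\|$. Completing both squares,
$$\|v\|^2\le C\{(\rho+\mu)^2/\mu+(\tau\mu)^{-2}+\tau^{-1}\}.$$
This is at most $C\mu$ for $\mu=\rho+\tau^{-2/3}$.

*Upper bound for (3).* The first term of the criterion at $\beta+v$ is $\hat\Psi_I(\bar r-x'v)'\hat\Psi_J(\bar r-x'v)$. Expand it and compare with $v=0$, so that the term involving $\bar r$ twice cancels. Lemma B.2(d) gives
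$$\|Qv\|^2+\mu\|v\|^2\le2\Psi(\bar r)'Qv+C\rho\sqrt{p/n}\,(\|v\|_Q^2+\|v\|_Q)+2\mu|\beta'v|.$$
Since $\|v\|\le4$, we have $\|v\|_Q^2\le C\|v\|_Q$. For $\mu=\rho\sqrt{p/n}+\tau^{-1}$, Lemma B.1 bounds the right side by $C\mu(\|Qv\|+\tau^{-1/2}\|v\|)$. Hence $\|v\|^2\le C(\mu+\tau^{-1})\le C\mu$.

*Lower bound.* This part uses only $p\ge(1+a)n$ until its last paragraph. Apply Proposition B.3 with $\varrho=\rho$ and $m=\lceil\sqrt{sp}\rceil$, which is allowed because $s\le n\rho^2$.

Let $k=s-1$. Take a maximal family of $k$-subsets of $\{1,\dots,m\}$ with pairwise intersections of size at most $k/2$. The fraction of $k$-subsets meeting a given one in more than $k/2$ points is at most $2^k(k/m)^{k/2}$. So the family has at least $(m/4k)^{k/2}$ members. Scale their indicator vectors to length $\delta$, obtaining a set $\mathcal T$ with pairwise distances at least $\delta$. Since $m/k\ge\sqrt{p/s}\ge1/\rho_0$, we have $\log|\mathcal T|\ge H/10$.

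Draw $t$ uniformly from $\mathcal T$. Given any $Z$ in the set of Proposition B.3(b), (T4) shows that every rule misidentifies $t$ with probability at least $0.8$, since $H\ge\log p$ is large. The vectors $\beta_t$ are $\sqrt\mu\,\delta$-separated. For $W$ in the set of part (a), an estimator with error below $\sqrt\mu\,\delta/4$ therefore identifies $t$. As $0.99\cdot0.8-0.01>1/2$, every estimator has
$$\Pr\big(\|\hat\beta-\beta\|^2\ge c_1^2\rho^{2\omega}\mu/16\big)>\tfrac12\tag{5}$$
in some model of $\mathcal M(s,\tau)$.

If $p\ge n^{1+a}$, then $\rho\ge n^{-1/2}$ gives $\rho^{2\omega}\ge\exp\{-1/(c_2a)\}$. The three choices of $\mu$ then yield
$$\mathcal R(\tau)\ge c\big(\rho+\min\{\tau^{-2/3},\rho\sqrt{p/n}\}+\tau^{-1}\big),$$
which is at least $c$ times (1). ∎

**Proof of Theorem 2.** (i) If the rank is at most $n$, the rows of $X$ span $\operatorname{Range}(Q_0)$ almost surely. Minimize the residual sum of squares over $s$-sparse vectors in that span. Inequality (4) holds with $\mu=0$, so $\|v\|_Q\le C\rho$. Since $v\in\operatorname{Range}(Q_0)$, we have $\|v\|^2\le\kappa\|v\|_Q^2$.

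(ii) The lower bound is (5) in case (I). For the upper bound we improve the benchmark in (2). Let $K=\lfloor\ell/\log(C_1\ell p/n)\rfloor$ for a large constant $C_1\ge e^2$, so that $K\le\ell/2$. If $K=0$, the bound $C\rho$ already proved suffices.

Otherwise, take disjoint subsamples $I_1,\dots,I_K$ of size $\lfloor n/K\rfloor$. Lemma B.2 applies to them because $K\rho^2\le\ell\rho^2$ is small. Define
$$\theta_0=0,\qquad r_j=y-x'\theta_{j-1},\qquad\theta_j=\theta_{j-1}+\kappa^{-1}\hat\Psi_{I_j}(r_j).$$
Since $\Psi(r_j)=-Q(\theta_{j-1}-\beta)$, we have, with $A=I-Q/\kappa$,
$$\theta_K-\beta=-A^K\beta+\kappa^{-1}\sum_{j=1}^KA^{K-j}\{\hat\Psi_{I_j}(r_j)-\Psi(r_j)\}.$$

Apply Lemma B.2(b,c) to $I_j$ conditionally on the earlier subsamples. Part (c) gives $\mathrm{sd}(r_j)\le C(CKp/n)^{(j-1)/2}$ by induction. Also $\|A^jv\|_Q\le\|v\|_Q$, and $A^K\beta$ is a vector in $\operatorname{Range}(Q)$ of norm at most $2\vartheta$, where $\vartheta:=e^{-K/\kappa^2}$. For $C_1$ large, part (b) thus gives
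$$|(\theta_K-\beta)'v|\le\{2\sqrt\kappa\,\vartheta+\rho(C_1Kp/n)^{K/2}\}\|v\|_Q\qquad\text{for all }v\in\mathcal V.$$
By the choice of $K$, the second term in braces is at most $e^{-\ell/2}\le\vartheta$.

Use (2) with $\theta^\circ=\theta_K$ and $\mu=\rho/\vartheta$. The right side of (4) is at most $C\rho\|v\|_Q$, so
$$\|v\|^2\le C\rho^2/\mu=C\rho\vartheta\le C\rho^{1+\tilde\omega}.$$
The failure probability is at most $(2K+2)e^{-3H}\le1/4$, since $K\le\log n\le H$. ∎

**Proof of Theorem 3.** (i) Put $\mu=\sqrt{\log p/n}$. Let $S(T)$ be the minimum of $\|Y-X\theta\|^2/n+\mu\|\theta\|^2$ over $\theta$ supported on $T$. This is a residual sum of squares in the augmented regression
$$\tilde Y=\tilde X\beta+\tilde\varepsilon,\qquad\tilde X=\begin{pmatrix}X/\sqrt n\\ \sqrt\mu\,I\end{pmatrix},\qquad\tilde\varepsilon=\begin{pmatrix}(Y-X\beta)/\sqrt n\\-\sqrt\mu\,\beta\end{pmatrix}.$$
Let $\Pi_T$ project onto the columns of $\tilde X$ indexed by $T$. For $|T|\le s$, write $U=T\cup\mathcal A$, $k_1=|T\setminus\mathcal A|$, $k_2=|\mathcal A\setminus T|$ and $k=k_1+k_2$. Then
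$$S(T)-S(\mathcal A)=\|(\Pi_U-\Pi_T)\tilde Y\|^2-\|(\Pi_U-\Pi_{\mathcal A})\tilde\varepsilon\|^2.$$

We bound three contributions.

- The lower block of $\tilde X$ gives $\|(\Pi_U-\Pi_T)\tilde X\beta\|^2\ge\mu k_2\beta_{\min}^2$.
- Both projections have rank at most $k$, and at most $p^k$ sets $T$ have a given $k$. By a chi-square bound given $X$, the Gaussian block of $\tilde\varepsilon$ has squared projections at most $Ck\mu^2$, for all $T$, with probability at least $1-1/(2p)$.
- The projection of the deterministic block by $\Pi_U$ has norm $\sup\mu|\beta'v|/\|\tilde Xv\|$, over nonzero $v$ supported on $U$. This is at most $C\mu$ by Lemma B.1 and Lemma B.2(a).

Hence $S(T)-S(\mathcal A)\ge\mu k_2\beta_{\min}^2/2-C_2k\mu^2$. If $\beta_{\min}^2\ge8C_2\mu$, then $\mathcal A$ uniquely minimizes $S(T)+2C_2\mu^2|T|$ over $|T|\le s$.

(ii) Use case (I) with $s=2$ in the lower bound of Theorem 1. The support determines $t$, and $\beta_{\min}=\sqrt\mu\,\delta\ge c(\log p/n)^{1/4}$.

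(iii) Apply case (I) of Proposition B.3 with $m=1$, $\varrho=n^{-1/2}$ and $t=\pm\delta$. By Pinsker's inequality, the two conditional laws are within total variation $2/\sqrt{200}$. Every test thus has conditional average error at least $0.42$, and $0.99\cdot0.42-0.01>1/3$. The targets are $2\sqrt\mu\,\delta\ge cn^{-1/4}$ apart.

Finally, replace $(x_0,x_+)$ by $(x_0\pm x_+)/\sqrt2$. This orthogonal change preserves eigenvalues and losses. It makes the active coefficients $(1\pm\sqrt\mu\,t)/\sqrt2\ge1/2$, and the two variances at least $(1-\sqrt\mu)^2/2\ge1/4$. ∎

### C.2 Proofs of the results in Section 4

**Proof of Theorem 4.** The optimality condition and the sparsity of $\beta$ give
$$\|Xv\|^2/n+\mu\|v\|^2\le\hat\Psi(\bar r)'v-\mu\beta'v+\lambda(2\sqrt s\|v\|-\|v\|_1).$$
By (T1), (T5) and Lemma B.1, with probability at least $1-1/p$,
$$\hat\Psi(\bar r)'v\le2\|v\|/\tau+C\sqrt{\log p/n}\,\|v\|_1,$$
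$$|\beta'v|\le C\big(\|Xv\|/\sqrt n+\sqrt{\log p/n}\,\|v\|_1+\tau^{-1/2}\|v\|\big).$$
Since $\mu\le2$, a large $C_0$ cancels the $\ell_1$ terms. Also $\lambda\sqrt s\le C\rho$, because $s\le n\le p^{1/(1+a)}$. Completing squares,
$$\|v\|^2\le C\{\mu+(\rho+\tau^{-1})^2/\mu^2+\tau^{-1}\}\le C\mu.\qquad∎$$

**Proof of Theorem 5.** *The mixture.* Partition $x=(x_0,x_+,z)$ with $m=\lfloor p/2\rfloor$. Let $k=s-1$, $\mu=\rho^{2/3}$, and let $\delta$ be a small constant. Draw $w\in\mathbb R^m$ with entries $k^{-1/2}$ on a uniform $k$-subset and zeros elsewhere. Independently draw $q$ uniformly from $\{\pm d^{-1/2}\}^d$. With independent standard normals $u_0,u_1$, set
$$(x_0,\ w'x_+,\ q'z)=(u_0,\ \sqrt\mu\,u_1,\ u_1-\delta u_0).$$
Let $x$ be independent standard normal in all orthogonal directions.

The displayed linear map has singular values within $\delta+\sqrt\mu$ of one, and sends $(1,\delta)$ to $(1,\delta\sqrt\mu,0)$. Hence $\beta_0=\beta=(1,\delta\sqrt\mu\,w,0)$ and $\sigma^2=1-\delta^2\mu^2$ define a model in $\mathcal M(s,\infty)$. It has $\|\beta-\mathbf e\|^2=\delta^2\rho^{2/3}$.

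The vector $(y-x_0,x)$ is standard normal under $\mathbb P_0$. Given $(w,q)$, its covariance is $I+A$ with $A=USU'$. Here the four orthonormal columns of $U$ extract $(y-x_0,x_0,w'x_+,q'z)$, and
$$S=\begin{pmatrix}0&0&\delta\rho&\delta\mu\\0&0&0&-\delta\\ \delta\rho&0&\mu-1&\sqrt\mu\\ \delta\mu&-\delta&\sqrt\mu&\delta^2\end{pmatrix}.$$

*Hermite expansion.* Let $\mathcal E_D$ be the supremum of $(\mathbb E_1F-\mathbb E_0F)^2/\operatorname{Var}_0F$ over nonconstant polynomials of degree at most $D$. With $h_\alpha$ the orthonormal Hermite polynomials and $\tilde A$ an independent copy of $A$,
$$1+\mathcal E_D=\sum_{|\alpha|\le D}(\mathbb E_1h_\alpha)^2=\mathbb E\sum_{j\le D/2}[\zeta^j]\det(I-\zeta A\tilde A)^{-n/2}.\tag{6}$$
To see the second equality, note from the Hermite generating function that $\mathbb E_Ah_\alpha$ is a homogeneous polynomial of degree $|\alpha|/2$ in $A$, and is zero for odd $|\alpha|$. For small $A,\tilde A$, the two likelihood ratios have inner product $\det(I-A\tilde A)^{-n/2}$. Comparing homogeneous parts gives polynomial identities, which then hold for all $A,\tilde A$.

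*Bounding the coefficients.* Let $J$ be the overlap of the supports of $w$ and $\tilde w$, and let $\Theta=U'\tilde U=\operatorname{diag}(1,1,J/k,q'\tilde q)$. The determinant in (6) is $\prod_i(1-\zeta\lambda_i^2)$, where the $\lambda_i$ are the eigenvalues of the possibly complex matrix $\Theta^{1/2}S\Theta^{1/2}$. Schur's inequality gives
$$\sum_i|\lambda_i|^2\le\sum_{i,l}S_{il}^2|\Theta_{ii}\Theta_{ll}|\le T:=2\delta^2\rho^2J/k+(J/k)^2+7|q'\tilde q|.$$
Write $\prod_i(1-\zeta\lambda_i^2)^{-n/2}=\exp\{\frac n2\sum_{l\ge1}\zeta^l\sum_i\lambda_i^{2l}/l\}$. Its $j$th coefficient is then bounded by that of $(1-\zeta T)^{-n/2}$, which is at most $(nT)^j/j!$ for $j\le n/2$.

Take $D\le\delta^4n\rho^4$, so that $\sqrt{nD}\le\delta^2H$. Since $(2j)!/j!\le D^j$ for $j\le D/2$, we have $\sum_{j\le D/2}t^{2j}/j!\le e^{t\sqrt D}$ for $t\ge0$. Apply this to the middle term of $nT$, and use the full exponential series for the other two. This gives
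$$1+\mathcal E_D\le\mathbb Ee^{3\delta^2HJ/k}\ \mathbb Ee^{7n|q'\tilde q|}.$$

Now $\Pr(J\ge j)\le(k^2/m)^j/j!$, $H/k\le4\log p$, and $k^2/m\le3p^{-a/(2+a)}$. If $12\delta^2\le a/(4+2a)$, the first factor is at most $\exp(p^{12\delta^2}k^2/m)\le\exp(3n^{-a/2})$. The second is at most $1+Cn/\sqrt d\le1+Cn^{-a/2}$, because $q'\tilde q$ is a mean of $d$ independent signs. ∎

## D. Proofs of supporting results

**Proof of Lemma B.1.** The vector $\nu=\beta_0-\beta$ lies in $\operatorname{Kernel}(Q_0)$ and has norm at most 2. Since $\bar r=x'\nu+\varepsilon$ and $\Psi(\bar r)=(Q-Q_0)\nu$, the first two claims follow. For the others, combine
$$|\beta'v|\le2\sqrt\kappa\|v\|_{Q_0},\qquad\|v\|_{Q_0}\le\sqrt\kappa\|Q_0v\|$$
with $\big|\|v\|_Q^2-\|v\|_{Q_0}^2\big|\le\|v\|^2/\tau$ and $\|Q_0v\|\le\|Qv\|+\|v\|/\tau$. ∎

**Proof of Lemma B.2.** Each family of forms in (a), (b) and (d) is a union of at most $\binom ps^2\le e^{2H}$ subspaces of dimension at most $2s+1$. Using nets for the norm $\mathrm{sd}(\cdot)$, it suffices to control $e^{CH}$ fixed pairs of forms. Then (T1), with $t$ a large multiple of $\sqrt{H/N}$, gives (a) and (b).

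By (T2), $\|X_I\|\le C\sqrt p$ and $\sum_{i\in I}r_i^2\le4N\operatorname{Var}(r)$, outside an event of probability $2e^{-N/2}$. This gives (c).

For a fixed pair, the difference in (d) equals
$$(\hat\Psi_I(r)-\Psi(r))'\Psi(\tilde r)+\hat\Psi_I(r)'(\hat\Psi_J(\tilde r)-\Psi(\tilde r)).$$
Apply (T1) to the first term, using $\|\Psi(\tilde r)\|\le C\,\mathrm{sd}(\tilde r)$. Apply it to the second conditionally on subsample $I$, using (c). The failure probability $4e^{-cNt^2}+2e^{-N/2}$ allows the union bound. ∎

**Proof of Proposition B.3.** Write $\gamma=p/n$ and $\ell=\log(1/\varrho)$. Let $b\le1/100$ be a small constant depending on $\kappa$, and let $L=8e/b$.

*Step 1: a rational function.* Set
$$h=(1+a)^{1/4}\gamma^{-1/2}\le(1+a)^{-1/4},\qquad\mathcal G=[(1-h)^2,(1+h)^2].$$
The ratio $-\log\{4h/(1+h)^2\}/\log\gamma$ is positive and continuous for $\gamma\ge1+a$, and tends to $1/2$ at infinity. Hence $4h/(1+h)^2\le\gamma^{-c_0}$ for some $c_0=c_0(a)>0$. Choose $c_2=c_0/\log L$, $c_1\le1/L$ and $K=\lceil\omega\ell/\log L\rceil$. Then
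$$\delta\le L^{-K},\qquad\gamma^{-c_0K}\le\varrho^{1-\omega},\qquad K\le1+\ell.$$

For $k=1,\dots,K$, put $\pi_k=bk/K$ and $\phi_k(g)=g/(1+\pi_kg)$. Define
$$f(g)=\frac bK\sum_k\phi_k(g),\qquad R(g)=\prod_k\frac{1-g/(1+h)^2}{1+\pi_kg}.$$
On $\mathcal G$,
$$0\le R\le\varrho^{1-\omega},\qquad c\le f\le1,\qquad|f(g)-f(1)|\le C\gamma^{-1/2}.\tag{7}$$
Partial fractions in the variable $1/g$ give $R=1-\sum_k\alpha_k\phi_k$, where
$$|\alpha_k|=\frac{\{\pi_k+(1+h)^{-2}\}^K}{(b/K)^{K-1}(k-1)!(K-k)!}\le\frac{2^K2^{K-1}K^{K-1}}{b^{K-1}(K-1)!}\le\frac b2\Big(\frac{4e}b\Big)^K\le\frac{bL^K}{4K}.$$

*Step 2: a singular design.* Let $\bar t=(1,t)\in\mathbb R^{m+1}$, and let $\mathbf e$ denote the first coordinate vector. Set
$$E_t=\bar t\bar t'-\mathbf e\mathbf e',\qquad B_k=\frac bKI-\alpha_kE_t.$$
Since $\|E_t\|_F\le2\delta\le2L^{-K}$, we have $0\preceq B_k\preceq(2b/K)I$. By construction,
$$\bar t\bar t'+\sum_k\phi_k(g)B_k=\mathbf e\mathbf e'+f(g)I+R(g)E_t.\tag{8}$$

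For $W=(W_1,\dots,W_K)$ with $W_k\in\mathbb R^{d\times(m+1)}$, put
$$\Omega=I+\sum_k\pi_kW_kW_k',\qquad\Gamma=\sum_kB_k^{1/2}W_k'.$$
Take independent $\xi\sim N(0,1)$ and $z\sim N(0,\Omega^{-1})$, and define
$$u=(u_0,u_+)=\bar t\,\xi+\Gamma z,\qquad x^\star=(u_0,\sqrt\mu\,u_+,z).$$
With $\Lambda=\operatorname{diag}(1,\sqrt\mu\,I_m)$, the covariance of $x^\star$ is
$$Q^\star=M\operatorname{diag}(1,\Omega^{-1})M',\qquad M=\begin{pmatrix}\Lambda\bar t&\Lambda\Gamma\\0&I\end{pmatrix}.$$
It has rank $p-m$. The first column of $M$ is $\beta_t$, so $\beta_t\in\operatorname{Range}(Q^\star)$.

Suppose $\|W\|\le3$. Then $\|\Gamma\|\le3\sqrt{2b}\le1/2$ and $I\preceq\Omega\preceq(1+9b)I$. As $\mu\le1$ in all three cases, the singular values of $M$ are within $b+3\sqrt{2b}$ of one. For $b$ small, the nonzero eigenvalues of $Q^\star$ therefore lie in $[1/\kappa,\kappa]$. The variance bounds in (a) also follow. Finally, with $\bar\nu=(-\sqrt\mu\,\delta^2,t)$, the vector
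$$\nu_t=(\bar\nu,-\Gamma'\Lambda\bar\nu)$$
satisfies $M'\nu_t=0$ and $\delta\le\|\nu_t\|\le2\delta$.

*Step 3: the three families.* Take $\sigma=1$, and continue to suppose $\|W\|\le3$.

**(I)** Let $x=x^\star$, $Q=Q_0=Q^\star$ and $\beta_0=\beta_t$. Then
$$y-x_0=\mu t'u_++\varepsilon.$$

**(II)** Let $x=x^\star+\tau^{-1/2}(0,\zeta,0)$, with an independent $\zeta\sim N(0,I_m)$. Let $Q_0=Q^\star$ and
$$\beta_0=\beta_t-\chi\nu_t,\qquad\chi=\sqrt\mu+\mu^{3/2}\tau f(1)\le2.$$
Then $\|Q-Q_0\|=1/\tau$, $\|\beta_0\|\le2$, and the target is $\beta_t$. Put $\eta=(\mu\tau)^{-1/2}$. Since $x'\nu_t=\tau^{-1/2}t'\zeta$,
$$x_+/\sqrt\mu=u_++\eta\zeta,\qquad y-x_0=\mu t'\{u_+-f(1)\zeta/\eta\}+\varepsilon.$$

**(III)** Let $x=x^\star$ and $Q=Q^\star$, and let $P$ project onto $\operatorname{Range}(Q^\star)$. Write $P\mathbf e=\beta_t+w$, where $w=-\sqrt\mu\,P(0,t,0)$. Then
$$\|w\|\le\sqrt{\kappa\mu}\,\|(0,t,0)\|_{Q^\star}=\sqrt\kappa\,\mu\,\mathrm{sd}(t'u_+)\le\sqrt\kappa\,\mu\delta.$$
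Decompose $w=\psi\beta_t+w_\perp$ with $w_\perp\perp\beta_t$, and put $\nu=\nu_t/\|\nu_t\|$. The vectors $\beta_t$, $w_\perp$ and $\nu$ are mutually orthogonal. Let $O$ be the rotation in the span of $\nu$ and $w_\perp$ that sends $\nu$ to the direction of $\nu+w_\perp$. It fixes $\beta_t$, and $\|O-I\|\le\|w\|$. Set
$$Q_0=OQ^\star O',\qquad\beta_0=P\mathbf e+\nu=(1+\psi)\beta_t+(\nu+w_\perp).$$
Then $\|Q-Q_0\|\le2\kappa\|w\|\le1/\tau$ and $\|\beta_0\|\le\sqrt2$. As $\beta_t$ lies in the range of $Q_0$ and $\nu+w_\perp$ in its kernel, the target is $(1+\psi)\beta_t$. Its distance from $\beta_t$ is at most $\|w\|\le\sqrt\mu\,\delta/4$. Moreover,
$$y-x_0=\varepsilon.$$

In each case, the formulas for $x$ and $y-x_0$ define $P_{t,W}$ for every $W$, including $\|W\|>3$.

*Step 4: the prior.* Give $W$ the density proportional to
$$\det(\Omega)^{-n/2}\exp(-p\|W\|_F^2/2).$$
This is integrable because $\det\Omega\ge1$. The determinant cancels the normalizing constant of the law of $Z$ given $W$. The joint density of $(W,Z)$ is thus proportional to
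$$\exp\Big\{-\tfrac12\|Z\|_F^2-\tfrac12\sum_k\operatorname{tr}W_k'(pI+\pi_kZ'Z)W_k\Big\},$$
which does not involve $t$. Given $Z$, all columns of $W$ are independent, and those of $W_k$ have law $N(0,(pI+\pi_kZ'Z)^{-1})$.

Put $a_1=\{(1+a)^{1/4}-1\}/2$. For $\rho_0$ small,
$$(K+1)(m+1)\le3\varrho(2+\ell)\sqrt{np}\le a_1\sqrt{np}.$$
In particular, both dimensions of $W$ are at most $p$. Its conditional covariance is at most $I/p$, so (T3) and (T2) give $\Pr(\|W\|>3)\le e^{-p/2}$. This proves (a).

Next let $\Pi$ project onto the orthogonal complement of the columns of $W$. Then $\Pi\preceq\Omega^{-1}\preceq I$. The rank of $\Pi$ is at least $p-a_1\sqrt{np}$, and its square root is therefore at least $\sqrt p-a_1\sqrt n\ge\sqrt n$. Apply (T2) given $W$, with deviation $a_1\sqrt n$. With probability at least $1-2e^{-a_1^2n/2}\ge0.99$, all eigenvalues $g_1,\dots,g_n$ of $G:=ZZ'/p$ lie in $\mathcal G$.

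*Step 5: the conditional experiment.* Fix such a $Z$. The remaining data are equivalent to the matrix with rows $(x_0,\ x_+/\sqrt\mu,\ y-x_0)$. Given $Z$, the columns of the matrices $ZW_k$ are independent, with laws $N(0,\phi_k(G))$.

Multiply the data on the left by an orthogonal matrix that diagonalizes $G$. The joint law of the samples of $\xi$, $\zeta$ and $\varepsilon$ is unchanged. The rows become independent centered Gaussian vectors. In row $i$, the vector $u$ has covariance (8) at $g=g_i$.

Set $\eta=0$ in cases (I) and (III). The covariance of the first $m+1$ entries of a row is
$$\operatorname{diag}\{1+f(g),\ (f(g)+\eta^2)I_m\}+R(g)E_t.$$
The variance of the last entry is at least one, and depends on $t$ only through $\|t\|=\delta$. Its covariance with the other entries is
$$\begin{aligned}&\mu\big(R(g)\delta^2,\ \{f(g)+R(g)\delta^2\}\,t\big)&&\text{in case (I)},\\&\mu\big(R(g)\delta^2,\ \{f(g)-f(1)+R(g)\delta^2\}\,t\big)&&\text{in case (II)},\\&0&&\text{in case (III)}.\end{aligned}$$
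By (7) and the choice of $\mu$, row $i$ thus has covariance $\Sigma_i+\Delta_{i,t}$. Here $\Sigma_i\succeq cI$ is diagonal and free of $t$, and
$$\|\Delta_{i,t}\|_F\le C\delta\varrho^{1-\omega}=Cc_1\varrho.$$

Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$, the divergence of $N(0,\Sigma_i+\Delta_{i,t})$ from $N(0,\Sigma_i)$ is at most $Cc_1^2\varrho^2$. The constant $C$ does not depend on $c_1$. Summing over the $n$ rows and taking $c_1$ small proves (b). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Angrist, J. D., and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13, 225–235.

Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

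Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

De Mol, C., De Vito, E., and Rosasco, L. (2009). Elastic-net regularization in learning theory. *J. Complexity* 25, 201–230.

Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

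Mazumder, R., Radchenko, P., and Dedieu, A. (2023). Subset selection with shrinkage: Sparse linear modeling when the SNR is low. *Oper. Res.* 71, 129–147.

Quaini, A., and Trojani, F. (2022). Proximal estimation and inference. arXiv:2205.13469, revised version.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2241–2259.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 6976–6994.

Shao, J., and Deng, X. (2012). Estimation in high-dimensional linear models with deterministic design matrices. *Ann. Statist.* 40, 812–831.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

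Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* 6, 38–90.

Verzelen, N., and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Zou, H., and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67, 301–320.
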